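\documentclass[11pt,a4paper]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}[thm]{Assumption}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathbb U}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\calT}{\mathcal T}
\newcommand{\calC}{\mathcal C}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}
\title[A short proof of a manifold turnpike estimate]{A short proof of a manifold turnpike estimate for irreversible port-Hamiltonian systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the turnpike estimate of Maschke, Philipp, Schaller,
Worthmann, and Faulwasser for irreversible port-Hamiltonian systems. We assume a
linear entropy, an invertible Hessian of the energy, uniformly bounded optimal
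trajectories, and a positive weight on the entropy flow in the cost. For every
initial state that can reach the terminal set via a thermodynamic equilibrium, the
integrated squared distance of optimal states to the equilibria is then bounded
independently of the horizon. The geometric part of the proof reduces to
minimizing one function over a ball. The original statement also allows a zero
entropy weight and asserts uniformity on compact sets of such initial states. We
show that both additions are false in general, and we characterize when
uniformity holds.
\end{abstract}

\maketitle

\section{Introduction}

Irreversible port-Hamiltonian (pH) systems \cite{Ramirez2013} encode both the
conservation of energy and the production of entropy. Maschke, Philipp, Schaller,
Worthmann, and Faulwasser \cite{Maschke2022} studied their optimal state
transitions, with a weighted sum of supplied energy and extracted entropy as the
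cost. Their main result \cite[Theorem~8]{Maschke2022} is a turnpike property:
under boundedness and reachability assumptions, optimal states are close to the
manifold of thermodynamic equilibria most of the time. Related results concern
linear pH systems \cite{Schaller2021}, nonlinear descriptor systems
\cite{Karsai2023}, and coupled reversible-irreversible systems \cite{Philipp2024}.

The usual way to such a result is to combine a dissipation inequality with a
comparison trajectory that rests on the turnpike, cf.\
\cite{Faulwasser2017,Faulwasser2022}. For nonlinear pH systems, much of the work
lies in bounding the distance to the manifold by the dissipation. In
\cite[Lemma~5 and Appendix]{Maschke2022}, this is done by inverting the gradient
of the energy globally, proving Lipschitz estimates for the gradient and its
inverse, and transporting distances from a hyperplane. Karsai
\cite[Proposition~4 and Lemma~5]{Karsai2023}, who treats vector-valued
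dissipation, uses the constant rank theorem, the nonlinear orthogonal projection
onto the manifold, and a Taylor expansion.

In this note, we keep the outline of \cite{Maschke2022} and replace its geometric
part by one observation: a function without interior critical points attains its
minimum over a ball on the boundary. No inverse map, projection, or manifold
structure is involved, and the whole proof needs no auxiliary lemma. The
observation is a smooth, finite-dimensional form of the classical argument that
derives an error bound from a slope bound, see \cite{Aze2004,Ioffe2015} and
\cite[Theorem~5.1]{Drusvyatskiy2014}. Only its use for the present problem is our
contribution. We could not consult the full text of \cite{Philipp2024}, so our
comparisons of proofs refer to \cite{Maschke2022} and \cite{Karsai2023}.

We do not prove \cite[Theorem~8]{Maschke2022} word for word, because in that form
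it is false (Section~\ref{sec:circles}). It admits the weight $\alpha_2=0$ on the
entropy flow, and it asserts one constant for each compact set of initial states
that can reach the terminal set via an equilibrium. The proof in
\cite{Maschke2022} divides by $\alpha_2$ and yields a constant that depends on the
initial state. Theorem~\ref{thm:main} below gives the full conclusion of that
proof, for $\alpha_2>0$ and under a weaker assumption on the energy, and it makes
the dependence on the initial state explicit. Proposition~\ref{prop:uniform}
determines exactly when this dependence can be removed.

\medskip
\noindent\textbf{Notation.} We write $F_x$ and $F_{xx}$ for the gradient and the
Hessian of $F:\R^n\to\R$, and $\{S,H\}_J=S_x^\top JH_x$ for the bracket induced by
$J\in\R^{n\times n}$. Norms and distances are Euclidean, and $B(p,\rho)$ is the
closed ball with center $p$ and radius $\rho$.

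\section{Irreversible port-Hamiltonian systems}

\noindent We work in the setting of \cite[Section~2]{Maschke2022}.

\begin{defn}
Let the energy $H$ and the entropy $S$ belong to $C^1(\R^n,\R)$, let
$J=-J^\top\in\R^{n\times n}$, and let $\gamma:\R^{2n}\to(0,\infty)$ and
$g:\R^{2n}\to\R^{n\times m}$ be continuous. The associated \emph{irreversible
port-Hamiltonian system} is
\begin{equation}\label{eq:IPHS}\tag{IPHS}
\dot x=\gamma(x,H_x)\,\{S,H\}_J\,JH_x+g(x,H_x)\,u,
\end{equation}
with outputs $y_H=g^\top H_x$ and $y_S=g^\top S_x$.
\end{defn}

We abbreviate the driving force by $F:=\{S,H\}_J$ and write $\gamma(x)$ for
$\gamma(x,H_x(x))$. Since $H_x^\top JH_x=0$, the chain rule gives
\begin{equation}\label{eq:laws}
\tfrac{\mathrm d}{\mathrm dt}H(x)=y_H^\top u,\qquad
\tfrac{\mathrm d}{\mathrm dt}S(x)=\gamma(x)F(x)^2+y_S^\top u
\end{equation}
along solutions. The \emph{thermodynamic equilibria} form the closed set
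\[
\calT:=\{x\in\R^n : F(x)=0\}.
\]

\subsection{Example: Heat exchanger}\label{subsec:heat}

In the normalization of \cite[Section~4]{Maschke2022}, two compartments with
entropies $x_1,x_2$ and heat conduction coefficient $\lambda>0$ are described by
\[
H=e^{x_1}+e^{x_2},\quad S=x_1+x_2,\quad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad
\gamma=\lambda e^{-x_1-x_2},\quad g=\begin{pmatrix}1\\0\end{pmatrix}.
\]
Here $F=e^{x_1}-e^{x_2}$ is the temperature difference and $\calT$ is the
diagonal. The Hessian $H_{xx}$ is invertible everywhere, but $H_x$ does not map
onto $\R^2$.

\subsection{Optimal control problem}

Let $\U\subset\R^m$ be compact and convex with $0\in\U$, and let
$\Psi\subset\R^n$ be closed. A \emph{process} on $[0,\tau]$ is a pair $(x,u)$ in
which $u\in L^\infty(0,\tau;\U)$ and $x$ is an absolutely continuous solution of
\eqref{eq:IPHS}. Given $T_0>0$ and weights $\alpha_1,\alpha_2\ge0$ with
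$\alpha_1+\alpha_2=1$, we set
\[
\ell(x,u):=(\alpha_1y_H-\alpha_2T_0y_S)^\top u
\]
and consider, over all processes on $[0,t_f]$, the problem
\begin{equation}\label{eq:OCP}\tag{phOCP}
\min\int_0^{t_f}\ell(x,u)\dd t\qquad\text{s.t.}\quad x(0)=x^0,\quad x(t_f)\in\Psi.
\end{equation}
With $W:=\alpha_1H-\alpha_2T_0S$, the balances \eqref{eq:laws} show that every
process satisfies
\begin{equation}\label{eq:balance}
\alpha_2T_0\int_0^{t_f}\gamma(x)F(x)^2\dd t
=\int_0^{t_f}\ell(x,u)\dd t+W(x(0))-W(x(t_f)).
\end{equation}

\section{Turnpikes towards the thermodynamic equilibria}

\noindent We need two assumptions.

\begin{assum}\label{as:ham}
The energy $H$ is of class $C^2$, the matrix $H_{xx}(x)$ is invertible for all
$x\in\R^n$, and $S(x)=l^\top x$ for some $l\in\R^n$.
\end{assum}

This follows from \cite[Assumption~3]{Maschke2022}, where $H_x$ has to be a
diffeomorphism of $\R^n$, and it also covers the heat exchanger. The second
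assumption is \cite[Assumption~6]{Maschke2022}.

\begin{assum}\label{as:comp}
For each compact $X^0\subset\R^n$, the optimal trajectories of \eqref{eq:OCP}
with $x^0\in X^0$ and $t_f>0$ all lie in one compact set.
\end{assum}

The turnpike notion is that of \cite[Definition~4]{Maschke2022}, which goes back
to \cite{Faulwasser2022}.

\begin{defn}\label{def:tp}
Problem \eqref{eq:OCP} has the \emph{integral turnpike property} on
$S_{\rm tp}\subset\R^n$ with respect to $\calT$ if, for each compact
$X^0\subset S_{\rm tp}$,
\begin{equation}\label{eq:tp}
\sup\int_0^{t_f}\dist^2(x^\star(t),\calT)\dd t<\infty,
\end{equation}
where the supremum runs over all $x^0\in X^0$, all $t_f>0$, and all optimal
processes $(x^\star,u^\star)$.
\end{defn}

A \emph{route} from $x^0$ is a process on some interval $[0,\tau]$, $\tau\ge0$,
that starts at $x^0$, meets $\calT$, and ends in $\Psi$. The states that admit a
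route form the set $\calC(\calT,\Psi)$ of \cite{Maschke2022}. We define
\[
\kappa(x^0):=\inf_{\text{routes from }x^0}\,
\max\Big\{\tau,\int_0^\tau\ell(x,u)\dd t\Big\},
\]
so that $\kappa(x^0)<\infty$ if and only if $x^0\in\calC(\calT,\Psi)$.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:ham} and~\ref{as:comp} hold and let $\alpha_2>0$. For each
compact $X^0\subset\calC(\calT,\Psi)$ there is a constant $C$ such that, for all
$x^0\in X^0$ and $t_f>0$, every optimal process satisfies
\begin{equation}\label{eq:main}
\int_0^{t_f}\dist^2(x^\star(t),\calT)\dd t\le C\big(1+\kappa(x^0)\big).
\end{equation}
In particular, the integral is bounded independently of the horizon for every
$x^0\in\calC(\calT,\Psi)$, and the integral turnpike property holds on every set
on whose compact subsets $\kappa$ is bounded.
\end{thm}

\begin{proof}
If $Jl=0$, then $\calT=\R^n$ and the claim is trivial. Otherwise, the gradient
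$F_x=-H_{xx}Jl$ vanishes nowhere. We may assume $X^0\ne\emptyset$, so there is a
point $p\in\calT$. By Assumption~\ref{as:comp}, all optimal trajectories from
$X^0$ lie in a ball $K=B(p,\rho)$, on which $\dist(\cdot,\calT)\le\rho$. Let
$\mu>0$ be the minimum of $\|F_x\|$ on $B(p,2\rho)$.

Let $x\in K$ with $\delta:=\dist(x,\calT)>0$, and minimize
\[
\phi(z):=2\delta\,|F(z)|+\mu\|z-x\|^2
\]
over $B(x,\delta)\subset B(p,2\rho)$. In the interior of this ball $F$ has no
zero, so $\phi$ is differentiable there, and its gradient has norm at least
$2\delta\mu-2\mu\|z-x\|>0$. Hence the minimum is attained on the boundary, where
$\phi\ge\mu\delta^2$. Thus $2\delta|F(x)|=\phi(x)\ge\mu\delta^2$, and we have shown
\begin{equation}\label{eq:error}
|F(x)|\ge\tfrac\mu2\dist(x,\calT)\qquad\text{for all }x\in K.
\end{equation}
Put $c:=\frac14\alpha_2T_0\mu^2\min_K\gamma>0$ and $\omega:=\max_KW-\min_KW$.
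Inserting \eqref{eq:error} into \eqref{eq:balance} gives
\begin{equation}\label{eq:cost}
c\int_0^{t_f}\dist^2(x^\star,\calT)\dd t\le\int_0^{t_f}\ell(x^\star,u^\star)\dd t+\omega.
\end{equation}

Now take a route from $x^0$ whose duration $\tau$ and cost are at most $k$. If
$t_f\le\tau$, the integral in \eqref{eq:main} is at most $\rho^2k$. If $t_f>\tau$,
pause the route at a point of $\calT$ for the time $t_f-\tau$, using $u=0$. During
the pause, both $\ell$ and the right-hand side of \eqref{eq:IPHS} vanish, so we
obtain a feasible process of cost at most $k$. By optimality and \eqref{eq:cost},
the integral is then at most $(k+\omega)/c$. Letting $k\downarrow\kappa(x^0)$
proves \eqref{eq:main} with $C=\rho^2+(1+\omega)/c$.
\end{proof}

The remainder of this note is not needed for Theorem~\ref{thm:main}. It concerns
the question of when the bound is uniform in the initial state.

\begin{prop}\label{prop:uniform}
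Let Assumptions~\ref{as:ham} and~\ref{as:comp} hold and let $\alpha_2>0$.
\begin{enumerate}
\item[(i)] A compact set $X^0\subset\calC(\calT,\Psi)$ satisfies \eqref{eq:tp} if
and only if the costs of the optimal processes with $x^0\in X^0$ and $t_f>0$ have
a common upper bound.
\item[(ii)] Suppose that the right-hand side of \eqref{eq:IPHS} is of class $C^1$
and that each point of $\Psi$ has a neighborhood in $\R^n$ on which $\kappa$ is
bounded. Then the integral turnpike property holds on all of $\calC(\calT,\Psi)$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) If $Jl=0$, then $F=0$, and both conditions hold by \eqref{eq:balance} and
Assumption~\ref{as:comp}. Otherwise, we use the notation of the previous proof.
Sufficiency is \eqref{eq:cost}. For necessity, let $M$ be the maximum of $\|F_x\|$
on $B(p,2\rho)$. This ball contains the segment from any $x\in K$ to a nearest
point of $\calT$, so $|F|\le M\dist(\cdot,\calT)$ on $K$. By \eqref{eq:balance},
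the optimal cost is at most
\[
\omega+\alpha_2T_0M^2\max_K\gamma\int_0^{t_f}\dist^2(x^\star,\calT)\dd t.
\]

(ii) Take a route from $x^0\in\calC(\calT,\Psi)$ and apply its control to initial
states near $x^0$. By continuous dependence, the resulting processes exist on the
same interval, have bounded cost, and end in a set on which $\kappa$ is bounded.
Appending a route to such a process gives a route. Hence $\kappa$ is bounded near
$x^0$, and therefore on compact subsets of $\calC(\calT,\Psi)$. Now apply
Theorem~\ref{thm:main}.
\end{proof}

\begin{rem}[Set-point transitions for the heat exchanger]
In Subsection~\ref{subsec:heat}, let $\Psi=\{\bar x\}\subset\calT$ and let $0$ be
an interior point of $\U$. The linearization at $(\bar x,0)$ is
\[
\dot\xi=\lambda\begin{pmatrix}-1&1\\1&-1\end{pmatrix}\xi+\begin{pmatrix}1\\0\end{pmatrix}u,
\]
which is controllable. By the linear test \cite[Theorem~3.8]{Coron2007}, this
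implies that for each $\varepsilon>0$ all states sufficiently close to $\bar x$
can be steered to $\bar x$ in time $\varepsilon$ with $|u|\le\varepsilon$. For
small $\varepsilon$, these processes stay in a fixed ball, so they are routes of
bounded cost. Thus Proposition~\ref{prop:uniform}(ii) applies whenever
$\alpha_2>0$ and Assumption~\ref{as:comp} holds. We do not verify the latter here.
\end{rem}

\section{State transitions on circles}\label{sec:circles}

\noindent One example shows that neither the condition $\alpha_2>0$ nor the term
$\kappa(x^0)$ can be dropped from Theorem~\ref{thm:main}. Let $n=2$, $m=1$,
$\U=[-1,1]$, and
\[
H=\tfrac12\|x\|^2,\quad S=x_2,\quad
J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\quad\gamma=1,\quad g=Jx.
\]
Then $F=x_1$, $\dist(x,\calT)=|x_1|$, $y_H=0$, $y_S=x_1$, and
\[
\dot x=(x_1+u)Jx.
\]
In polar coordinates, the radius $r$ is constant and $\dot\theta=r\cos\theta+u$.
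In particular, Assumption~\ref{as:comp} holds. The data are smooth, $H\ge0$, and
$H_x$ is the identity, so all hypotheses of \cite[Theorem~8]{Maschke2022} are met.
We choose the compact sets
\[
X^0=\{0\}\times[\tfrac12,1],\qquad
\Psi=\big(\{0\}\times[-1,-\tfrac12]\big)\cup\{(0,1)\},
\]
both of which lie in $\calT$. For $\frac12\le r<1$, the control $u=1$ gives
$\dot\theta\ge1-r$ and steers $(0,r)$ to $(0,-r)$ in time at most $\pi/(1-r)$.
Since $(0,1)\in\Psi$, it follows that $X^0\subset\calC(\calT,\Psi)$.

\begin{prop}\label{prop:counter}
For this system, the following hold.
\begin{enumerate}
\item[(i)] If $\alpha_2=0$, then \eqref{eq:tp} fails already for the single
initial state $(0,\frac12)$.
\item[(ii)] For every $\alpha_2\in[0,1]$, the bound \eqref{eq:tp} fails on $X^0$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Here $\ell=0$, so every feasible process is optimal. Let $t_f>2\pi$. Steer
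$(0,\frac12)$ to $(0,-\frac12)$ with $u=1$, but stop on the way at $(-\frac12,0)$
with $u=\frac12$ for the remaining time, which is at least $t_f-2\pi$. Then
$\int_0^{t_f}x_1^2\dd t\ge\frac14(t_f-2\pi)$.

(ii) Let $x^0=(0,r)$ with $\frac12\le r<1$, and let $t_f=\pi/(1-r)$. The problem
is feasible, since one can move to $(0,-r)$ and rest there. It also has an optimal
process. Indeed, a minimizing sequence has a subsequence along which the states
converge uniformly and the controls converge weakly in $L^2$. The limit is
feasible and optimal because the dynamics and the cost are affine in $u$, the set
$\U$ is compact and convex, and $\Psi$ is closed.

Every feasible process ends at $(0,-r)$, the only point of $\Psi$ of norm $r$.
With $a:=|x_1|=(r^2-x_2^2)^{1/2}<1$, it satisfies
\[
-\dot x_2=-(x_1+u)x_1\le a(1-a),\qquad\text{hence}\qquad
x_1^2\ge-\frac{a}{1-a}\,\dot x_2 .
\]
Integration and the substitution $s=x_2(t)$ yield
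\[
\int_0^{t_f}x_1^2\dd t\ge\int_{-r}^{r}\frac{\sqrt{r^2-s^2}}{1-\sqrt{r^2-s^2}}\dd s .
\]
By monotone convergence, the right-hand side tends to its value at $r=1$ as
$r\uparrow1$. This value is infinite, since $1-\sqrt{1-s^2}\le s^2$.
\end{proof}

\section{Discussion and conclusion}

For a positive entropy weight and under Assumptions~\ref{as:ham}
and~\ref{as:comp}, we derived the turnpike estimate of \cite{Maschke2022} from one
minimization over a ball, the balance \eqref{eq:balance} along the optimal
process, and a pause at an equilibrium. The estimate is uniform in the horizon. It
is uniform on a compact subset of $\calC(\calT,\Psi)$ exactly when the optimal
costs are uniformly bounded above there, which Proposition~\ref{prop:counter}
shows is not automatic.

Assumption~\ref{as:ham} entered only to ensure that the driving force is either
identically zero or of class $C^1$ without critical points. The same proof
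therefore applies to nonlinear entropies whenever the driving force has this
property. As in \cite{Maschke2022}, the boundedness of optimal trajectories
remains a hypothesis.

\begin{thebibliography}{99}

\bibitem{Aze2004}
D.~Az\'e and J.-N. Corvellec.
Characterizations of error bounds for lower semicontinuous functions on metric spaces.
\emph{ESAIM: Control, Optimisation and Calculus of Variations}, 10:409--425, 2004.

\bibitem{Coron2007}
J.-M. Coron.
\emph{Control and Nonlinearity}.
American Mathematical Society, 2007.

\bibitem{Drusvyatskiy2014}
D.~Drusvyatskiy, A.~D. Ioffe, and A.~S. Lewis.
Transversality and alternating projections for nonconvex sets.
arXiv:1401.7569, 2014.

\bibitem{Faulwasser2022}
T.~Faulwasser, K.~Fla{\ss}kamp, S.~Ober-Bl\"obaum, M.~Schaller, and K.~Worthmann.
Manifold turnpikes, trims, and symmetries.
\emph{Mathematics of Control, Signals, and Systems}, 34:759--788, 2022.

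\bibitem{Faulwasser2017}
T.~Faulwasser, M.~Korda, C.~N. Jones, and D.~Bonvin.
On turnpike and dissipativity properties of continuous-time optimal control problems.
\emph{Automatica}, 81:297--304, 2017.

\bibitem{Ioffe2015}
A.~D. Ioffe.
Metric regularity. Theory and applications -- a survey.
arXiv:1505.07920, 2015.

\bibitem{Karsai2023}
A.~Karsai.
Manifold turnpikes of nonlinear port-Hamiltonian descriptor systems under minimal energy supply.
arXiv:2301.09094, 2023.

\bibitem{Maschke2022}
B.~Maschke, F.~Philipp, M.~Schaller, K.~Worthmann, and T.~Faulwasser.
Optimal control of thermodynamic port-Hamiltonian systems.
arXiv:2202.09086, 2022.

\bibitem{Philipp2024}
F.~Philipp, M.~Schaller, K.~Worthmann, T.~Faulwasser, and B.~Maschke.
Optimal control of port-Hamiltonian systems: energy, entropy, and exergy.
\emph{Systems \& Control Letters}, 194:105942, 2024.

\bibitem{Ramirez2013}
H.~Ramirez, B.~Maschke, and D.~Sbarbaro.
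Irreversible port-Hamiltonian systems: A general formulation of irreversible processes with application to the CSTR.
\emph{Chemical Engineering Science}, 89:223--234, 2013.

\bibitem{Schaller2021}
M.~Schaller, F.~Philipp, T.~Faulwasser, K.~Worthmann, and B.~Maschke.
Control of port-Hamiltonian systems with minimal energy supply.
\emph{European Journal of Control}, 62:33--40, 2021.

\end{thebibliography}

\end{document}
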